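# Efficient NDCG Optimization Takes Θ(log log m) Judgments per Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-rank losses are usually justified by their consistency with NDCG over all scoring functions. That property does not tell us whether the best ranker in a model class can be found from noisy labels. In this work, we assume that a linear scorer orders the $m$ documents of every query by expected gain, allow otherwise arbitrary label noise, and let each training query be judged $r$ times independently. With unlimited computation, $r=1$ suffices. We prove that, for every fixed cutoff $k$, the number of judgments needed to come within $\epsilon$ of the optimal NDCG@$k$ in polynomial time is $\Theta(\log\log m/\sqrt{\epsilon})$. The upper bound is unconditional. The lower bound applies to every efficient algorithm and assumes the subexponential hardness of Learning with Errors. We also show that the dependence on $m$ disappears for single-click data and for NDCG without a cutoff.

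## 1 Introduction

A ranking system is evaluated by a metric such as NDCG, but it is trained by optimizing something else. Its training labels come from assessors or users who often disagree. We would like a training procedure that is fast, tolerates this disagreement, and recovers the best ranker that the model can express.

Bruch [2] proposed the cross entropy loss $\mathrm{XE}_{\mathrm{NDCG}}$ with these aims. He argued that it is consistent with NDCG on graded judgments and on single clicks, derived a generalization bound that does not grow with the list length $m$, and tested its robustness to label noise empirically.

Consistency arguments of this kind let the scores of each query vary freely. A real model shares its parameters across queries, so noise on one query can distort the ranking of another. A basic question therefore remains. If the model contains an optimal ranker, can *any* efficient method find it from noisy labels, regardless of the length of the lists?

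We answer this question for linear models. The answer depends on the number $r$ of independent judgments of each query. A loss that is averaged over judgments has the same population minimizers for every $r$. The obvious alternative is to average the labels until they are all accurate and then solve a linear program, which takes on the order of $\epsilon^{-2}\log(md/\epsilon)$ judgments in dimension $d$. We show that far fewer suffice, but that no constant number does.

We make the following contributions:

- We give an algorithm that comes within $\epsilon$ of the optimal NDCG@$k$ from $O(\sqrt{k/\epsilon}\,\log\log m)$ judgments per query. It needs no margin, link function, or bound on the noise.
- We prove a matching lower bound for fixed $k$, under a standard cryptographic assumption. With $o(\log\log m)$ judgments, the best linear scorer may have NDCG@$k$ near 1 while an efficient learner stays near 0.
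- We show that $\tilde O(1/\sqrt\epsilon)$ judgments suffice for all $m$ when the data are single clicks and $k$ is fixed, or when NDCG has no cutoff.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 proves its optimality, and Section 6 concludes.

## 2 Related Work

Ravikumar, Tewari and Yang [16] characterize NDCG-consistent losses over unrestricted scores. Tewari and Chaudhuri [17] study the effect of list length on generalization. Duchi, Mackey and Jordan [10] and Cheng and Duchi [7] obtain consistency by aggregating labels, the latter also over restricted classes. These results are statistical and do not determine how many labels an efficient learner needs.

Ranking two documents from one click is the problem of learning a halfspace under Massart noise. Convex potentials can fail even under uniform noise [13]. Error close to the noise bound is efficiently achievable [6, 8], while optimal error is not, either by statistical queries [14] or under Learning with Errors (LWE) [9]. These are the closest results to ours. They concern one binary label per example, so neither repetition nor list length plays a role.

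We borrow several tools. Like LambdaMART [3], our algorithm uses designed pairwise gradients. It weights them by inverse margins, as in [5], and rescales the feature space, as in [11, 12]. The duality between matching moments and polynomial approximation is familiar from functional estimation [4]. Our reduction takes from [9] the ideas of randomizing the period of an LWE sample and deleting troublesome parameters. Its last step uses rational approximation, as in [1, 15]. The main new ingredients are the listwise certificates, the tree construction, and a reduction that hides an entire ranking.

## 3 Preliminaries

A query consists of documents $x_1,\dots,x_m\in\mathbb Z^d$ with $b$-bit entries and a *label law* $P$ on $\mathcal Y^m$. Here $\mathcal Y$ is a finite set of nonnegative grades containing 0 and 1. A *judgment* is a draw $y\sim P$, and its coordinates may be arbitrarily dependent. A training example contains the documents of a random query and $r\ge1$ independent judgments. The law $P$ is not revealed.

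We write $\log$ for $\log_2$ and set $D_l=1/\log(1+l)$. Let $\mathrm{IDCG}_k(y)$ be the largest value of $\sum_{l\le k}D_l(2^{y_{j_l}}-1)$ over rankings $(j_1,\dots,j_m)$. Define

$$g_j(y)=\frac{2^{y_j}-1}{\mathrm{IDCG}_k(y)}\in[0,1],\qquad \mu_j=\mathbb E_P\,g_j(y),$$

with $0/0=0$. A ranking has expected NDCG@$k$ equal to $\sum_{l\le k}D_l\mu_{j_l}$. If $\mu_{(l)}$ is the $l$-th largest entry of $\mu$, the order $1,\dots,m$ has regret

$$R(\mu)=\sum_{l\le k}D_l(\mu_{(l)}-\mu_l).$$

The regret of a ranker is its expected shortfall from the optimal NDCG@$k$.

**Definition 1.** A distribution over queries is *linearly rankable* if some $w^*$ satisfies, almost surely, $\mu_i>\mu_j\Rightarrow\langle w^*,x_i-x_j\rangle>0$ for all $i,j$.

Let $r^*(m,k,\epsilon)$ be the least $r$ for which some learner achieves regret at most $\epsilon$, with probability at least $2/3$, on every linearly rankable distribution. The learner and the ranker it outputs must run in time polynomial in $d$ and $b$. The polynomial may depend on $m,k,\epsilon$, and the ranker may be any function of the whole list.

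Without the time limit, one judgment suffices. Linear scorers rank $N$ queries in at most $(Nm^2)^{O(d)}$ ways, so empirical NDCG converges uniformly.

Only our lower bounds use the following assumption.

**Assumption 1.** Let $\mathbf s$ be uniform in $\{\pm1\}^n$. Consider samples $(a_0,\mathbf a)$, where $\mathbf a$ is uniform in $(\mathbb R/\mathbb Z)^n$, $a_0=\langle\mathbf s,\mathbf a\rangle+e \bmod 1$, and $e$ is an independent centered Gaussian with standard deviation $n^{-7}$. Circuits of size $2^{n^{2/3}}$ cannot distinguish such samples from uniform ones with constant advantage.

This follows from the subexponential hardness of standard LWE against circuits, by the reduction stated in [9, Section 2].

We use three classical facts about the Chebyshev polynomials $T_r$ and $U_{h-1}$.

- **(F1)** A real polynomial of degree at most $r$ that is bounded by 1 on $[-1,1]$ has magnitude at most $T_r(1+2\rho)\le e^{2r\sqrt\rho}$ at $1+2\rho$, for $\rho\ge0$.
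- **(F2)** $|U_{h-1}(x)|\le\min\{h,(1-x^2)^{-1/2}\}$ on $[-1,1]$, and $U_{h-1}(x)\ge h$ for $x\ge1$.
- **(F3)** $T_r(1+x)\ge1+r^2x$ for $x\ge0$, and $|T_r(x)|\le2^{r-1}|x|^r$ for $|x|\ge1$.

## 4 Proposed Method

From $r$ judgments we can estimate any polynomial in $\mu$ of degree $r$ without bias. We use such polynomials as pairwise gradients, with documents indexed by their current rank.

**Definition 2.** A *certificate* of degree $r$ and slack $\tau$ is a family of polynomials $\lambda_{ij}(\mu)$, $i<j$, of degree at most $r$, such that for every attainable $\mu$:

1. $\lambda_{ij}(\mu)(\mu_j-\mu_i)\ge0$, and $\lambda_{ij}(\mu)=0$ when $\mu_i=\mu_j$;
2. $R(\mu)\le\tau+\sum_{i<j}\lambda_{ij}(\mu)$.

The first condition says that no pair is pushed in the wrong direction. The second says that a poor ranking receives a net push. Our main result shows that this approach is optimal.

**Theorem 1.** *Let $m\ge4k$ and $0<\epsilon\le1/2$.*

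*(a) With $r=O(\sqrt{k/\epsilon}\,\log\log m)$ judgments per query, a linear scorer with regret at most $\epsilon$ can be learned in time $\mathrm{poly}(d,b,m)\,2^{O(r)}$.*

*(b) Under Assumption 1, $r^*(m,k,\epsilon)\ge c_k\log\log m/\sqrt\epsilon$, where $c_k>0$ depends only on $k$.*

*(c) Under Assumption 1, for fixed $k$ and $\delta\in(0,1)$, $r^*(m,k,1-\delta)=\Omega(\log\log m)$.*

*The lower bounds hold for binary labels.*

We prove (a) in this section, and (b) and (c) in Section 5.

### 4.1 From Certificates to Rankers

**Proposition 1.** *Suppose a certificate has degree $r$ and slack $\tau$, and the magnitudes of all its coefficients sum to at most $H\ge1$. For $\epsilon\in(0,1)$, a linear scorer with regret at most $\tau+\epsilon$ can be learned from $r$ judgments per query. The time is polynomial in $d,b,m,H,1/\epsilon$ and the size of the certificate.*

*Proof.* Let $Z$ be the finite set of differences $x_i-x_j$ that occur together with $\mu_i>\mu_j$ with positive probability. Let

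$$\mathcal K=\{w:\langle w,z\rangle\ge0\text{ for all }z\in Z\}.$$

The system $\langle w,z\rangle\ge1$, $z\in Z$, is feasible. By Cramer's rule it has a solution of norm at most $2^{\mathrm{poly}(d,b)}$. Hence $\mathcal K$ occupies at least a $2^{-\mathrm{poly}(d,b)}$ fraction of the unit ball.

We proceed in phases. Each phase either finds a good scorer or changes coordinates so that this fraction grows.

Given $w$, sort the documents by score, breaking ties by input order. For ranks $i<j$, let $v_{ij}$ be the unit vector along $x_j-x_i$ in the current coordinates. If $x_i=x_j$, set $v_{ij}=0$; in that case $\mu_i=\mu_j$ and $\lambda_{ij}=0$. Put $a_{ij}=-\langle w,v_{ij}\rangle\ge0$ and $\theta=\epsilon/(64dH)$, and define

$$\Psi(w)=\mathbb E\sum_{i<j}\lambda_{ij},\qquad G(w)=\mathbb E\sum_{i<j}\frac{\lambda_{ij}v_{ij}}{a_{ij}+\theta},\qquad N(w)=\theta\,\mathbb E\sum_{i<j}\frac{\lambda_{ij}v_{ij}v_{ij}^\top}{a_{ij}+\theta}.$$

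Replacing each monomial $\mu_{j_1}\cdots\mu_{j_a}$ by $g_{j_1}(y^1)\cdots g_{j_a}(y^a)$ gives unbiased estimates of norm at most $H/\theta$. We can therefore estimate all three quantities to any inverse polynomial accuracy, with high probability.

Observe that $|\langle G(w),w\rangle|\le H$, that $\|N(w)\|_F\le H$, and that

$$\Psi(w)=-\langle G(w),w\rangle+\operatorname{tr}N(w).\tag{1}$$

For a unit vector $u\in\mathcal K$, the first condition of Definition 2 gives $\lambda_{ij}\langle v_{ij},u\rangle\ge0$. Since $\langle v_{ij},u\rangle\le1$, it follows that

$$u^\top N(w)u\le\theta\langle G(w),u\rangle.\tag{2}$$

In each phase, run $T$ steps of projected online gradient ascent on the unit ball, using estimates of $G$. This method has average regret $O(H/(\theta\sqrt T))$ against every point of the ball [18]. So for polynomial $T$, the iterates satisfy

$$\frac1T\sum_t\langle G(w_t),u-w_t\rangle\le\epsilon/4\qquad\text{for all }\|u\|\le1.\tag{3}$$

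Estimate each $\Psi(w_t)$ to within $\epsilon/4$. If an estimate is at most $3\epsilon/4$, return that scorer. Its regret is at most $\tau+\epsilon$.

Otherwise $\Psi(w_t)\ge\epsilon/2$ for all $t$. Let $\bar N$ be the average of the matrices $N(w_t)$. Equations (1) and (3), with $u=0$, give $\operatorname{tr}\bar N\ge\epsilon/4$. Equations (2) and (3) give $u^\top\bar Nu\le2\theta H$ for unit $u\in\mathcal K$. A symmetric estimate $\hat N$ with Frobenius error at most $\epsilon/(32d)$ then satisfies

$$\operatorname{tr}\hat N\ge\epsilon/5,\qquad u^\top\hat Nu\le\frac{\epsilon}{16d},\qquad\|\hat N\|_F\le2H.$$

Set $A=I+\alpha\hat N$ with $\alpha=\epsilon/(100dH^2)$. For unit $u\in\mathcal K$,

$$\ln\det A\ge\frac{\alpha\epsilon}5-4\alpha^2H^2,\qquad \ln\|Au\|\le\gamma:=\frac{\alpha\epsilon}{16d}+2\alpha^2H^2.$$

Replace every feature vector $x$ by $A^{-1}x$. The cone becomes $A\mathcal K$, and $e^{-\gamma}A$ maps the old intersection with the unit ball into the new one. The logarithm of its volume therefore grows by at least $\ln\det A-d\gamma\ge\alpha\epsilon/20$. This can happen only polynomially many times.

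Rounding the iterates and $\hat N$ within the stated tolerances keeps all bit lengths polynomial. ∎

### 4.2 A Certificate for NDCG@k

We first amplify any excess over the document at rank $l$. We then detect it along dyadic chains, as in the Rademacher–Menshov inequality. There are only about $\log m$ chains, so amplification by a factor of $\log m$ is enough.

*Proof of Theorem 1(a).* Let $h=\lceil\sqrt{8k/\epsilon}\rceil$ and $\delta=2/h^2$. Define

$$\phi(z)=1+\frac1{2h^2}\int_0^zU_{h-1}(1+t)^4\,dt.$$

This polynomial is nondecreasing, has degree less than $4h$, and satisfies $\phi(0)=1$. By (F2) and $\int_0^1\min\{h^4,t^{-2}\}\,dt<2h^2$, it is positive on $[-1,1]$. Also by (F2), $\phi(z)\ge1+z/\delta$ for $z\ge0$. Convexity of $x\mapsto(1+x)^s$ now gives, for integers $s\ge1$,

$$\phi(z)^s-1\ge(2^s-1)\,z/\delta\qquad\text{for }z\ge\delta.\tag{4}$$

Let $L=\lceil\log m\rceil$ and $s=\lceil\log(L+1)\rceil$. Fix $l\le k$ and write

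$$u_j=\phi(\mu_j-\mu_l)^s,\qquad z_l=\max_{j\ge l}\mu_j-\mu_l.$$

For each $a\in\{0,\dots,L-1\}$, consider the chain of positions $l,\ l+2^a,\ l+2\cdot2^a,\dots$ up to $m$. Let $C_l$ be the sum of $u_j(u_j-u_i)$ over consecutive pairs $i<j$ in all these chains. Each term satisfies the first condition of Definition 2. Moreover,

$$u_j(u_j-u_i)=\tfrac12(u_j^2-u_i^2)+\tfrac12(u_j-u_i)^2.$$

Since $u_l=1$, the first part telescopes to at least $-1/2$ on each chain. Every $j\ge l$ is reached from $l$ by at most one step of each chain, following the binary expansion of $j-l$. By Cauchy–Schwarz,

$$C_l\ge\frac{(\max_{j\ge l}u_j-1)^2}{2L}-\frac L2.$$

If $z_l\ge\delta$, Equation (4) gives $(\delta/L)C_l\ge\frac\delta2\big((z_l/\delta)^2-1\big)\ge z_l-\delta$. Otherwise $(\delta/L)C_l\ge-\delta/2$. In both cases, $z_l\le2\delta+(\delta/L)C_l$.

Finally, $\mu_{(l)}\le\max_{j\ge l}\mu_j$, so

$$R(\mu)\le\sum_{l\le k}D_lz_l\le2k\delta+\frac\delta L\sum_{l\le k}D_lC_l.$$

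Collecting terms by pairs yields a certificate of degree at most $r=8hs$ and slack at most $\epsilon/2$. Its size and coefficient sum are at most $\mathrm{poly}(m)2^{O(r)}$. Apply Proposition 1 with accuracy $\epsilon/2$. ∎

### 4.3 Single Clicks and NDCG without a Cutoff

In two settings considered in [2], the number of judgments need not grow with $m$.

**Theorem 2.** *Let $0<\epsilon\le1/2$. Regret at most $\epsilon$ is achievable for every $m$ with*

*(a) $r=O(\sqrt{k/\epsilon}\,\log(k/\epsilon))$, if each judgment has at most one nonzero label;*

*(b) $r=O(\epsilon^{-1/2}\log^{3/2}(1/\epsilon))$, for arbitrary graded labels, if $k=m$.*

*For fixed $r$, the time is polynomial in $d,b,m$.*

*Proof.* For (a), keep the notation of Section 4.2, but take $s=\lceil\log(1+1/\delta)\rceil$. For $l\le k$ and $j>l$, set $\lambda_{lj}=\delta D_l\,\mu_j(u_j-1)$, and set the other $\lambda_{ij}$ to zero.

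Because $\sum_j\mu_j\le1$, the negative terms for a given $l$ sum to at least $-\delta D_l$. If $z_l\ge\delta$, the maximizing document has $\mu_j\ge\delta$, and by (4) its term is at least $D_lz_l$. The slack is again at most $2k\delta$, and Proposition 1 applies.

Part (b) is proved in Appendix A.2. ∎

## 5 Optimality

We now show that no efficient method does better. Call a label law *sorted* if $\mu_1\ge\dots\ge\mu_m$. Let $\mathcal S$ be the cone of nonnegative combinations of the product laws $P^{\otimes r}$ with $P$ sorted.

**Definition 3.** A finitely supported distribution $\nu$ over label laws is *$r$-disguised* if $\mathbb E_\nu P^{\otimes r}\in\mathcal S$. Its *gap* is $\mathbb E_\nu R(\mu(P))$.

Under such a distribution, $r$ judgments look exactly as they would if every list were already in the best order.

**Proposition 2.** *Under Assumption 1, if an $r$-disguised distribution has gap greater than $\epsilon$, then $r^*(m,k,\epsilon)>r$.*

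The proof is in Appendix A.1. It encodes the identity of the label law in the features. A linear scorer can decode it on most queries, but an efficient learner cannot. On the remaining queries, the disguise makes the input order optimal.

It remains to construct disguised distributions with a large gap.

### 5.1 Polynomials Bounded on Sorted Laws

For now let $k=1$ and let labels be binary, so that $\mu_j=P(y_j=1)$. Extend $\mu$ linearly to signed measures $\psi$ on $\{0,1\}^m$, and define

$$\|\psi\|=\|\psi\|_1+\sum_{j<m}|\mu_{j+1}(\psi)-\mu_j(\psi)|.$$

**Claim 1.** *Let $\Phi$ be a real polynomial of degree at most $r$ on signed measures, with $|\Phi|\le1$ on sorted laws. Let $P_0$ be sorted, and let $\psi,\xi$ have total mass zero and norm at most $\rho$. Put $f(t)=\Phi(P_0+\psi+t\xi)$ and $\Gamma=e^{8r\sqrt\rho}$. Then*

$$|f'(0)|\le\Gamma,\qquad|f(t)-f(0)-tf'(0)|\le\Gamma t^2\quad\text{for }|t|\le1.$$

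*Proof.* Consider any nonzero signed measure $\chi=\chi_+-\chi_-$ of total mass zero. Add the following two measures to both $\chi_+$ and $\chi_-$:

- the image of $\chi_-$ under $y\mapsto\mathbf 1-y$;
- for each $j<m$, mass $|\mu_{j+1}(\chi)-\mu_j(\chi)|$ on the indicator vector of $\{1,\dots,j\}$.

After the first addition, one mean vector is constant and the other is that constant plus $\mu(\chi)$. After the second, both are nonincreasing, and both measures have mass $\sigma=\|\chi\|$. Thus $\chi=\sigma(P'-P'')$ for sorted laws $P',P''$.

Parameterize a line so that $P''$ is at $-1$ and the sorted law $(P_0+\sigma P')/(1+\sigma)$ is at $1$. Then $P_0+\chi$ is at $1+2\sigma$. Sorted laws form a convex set, so (F1) gives $|\Phi(P_0+\chi)|\le e^{2r\sqrt\sigma}$. In particular,

$$\ln|f(t)|\le2r\sqrt{\rho(1+|t|)}\qquad\text{for all real }t.$$

Every polynomial satisfies the Poisson inequality $\ln|f(a+ib)|\le\mathbb E\ln|f(a+bX)|$, where $X$ is standard Cauchy. Since $\mathbb E\sqrt{|X|}=\sqrt2$, on the complex disk of radius 2 we obtain

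$$\ln|f|\le2r\sqrt\rho\,(\sqrt3+2)\le\ln\Gamma.$$

By Cauchy's estimate, the $a$-th Taylor coefficient of $f$ has magnitude at most $\Gamma2^{-a}$. Both bounds follow. ∎

### 5.2 Hiding the Best Document in a Tree

**Proposition 3.** *Let $L\ge1$ and $B\ge2$ be integers, let $p\in(0,1)$ and $\Delta\in(0,1]$, and suppose $m\ge kB^L$. There is an $r$-disguised distribution on binary labels with gap at least*

$$\frac{(1-p)(1-1/B)\,\Delta}{1+\beta},\qquad\text{where }\beta=e^{16r\sqrt\Delta}\Big(\frac1{\sqrt{pB}}+\frac1L\Big).$$

*Proof.* First let $k=1$ and $m=B^L$. Place the documents, in order, at the leaves of a complete $B$-ary tree of depth $L$.

For $1\le a\le L$, let $Q_a$ be the law that gives each node at depth $a$ an independent Bernoulli$(p)$ bit and copies that bit to the leaves below it. For a node $v$ at depth $a$, let $Q_v$ be $Q_a$ conditioned on the bit of $v$ being 1, and put $\psi_v=Q_v-Q_a$. The vector $\mu(\psi_v)$ equals $1-p$ below $v$ and zero elsewhere. Hence $\|\psi_v\|\le4$.

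Let $\bar\psi$ be the average of $\psi_v$ over $B$ siblings. Its density with respect to $Q_a$ is an average of $B$ independent centered variables, each of variance $(1-p)/p$. Its mean vector is $(1-p)/B$ on an interval and zero elsewhere. Therefore

$$\|\bar\psi\|\le\frac1{\sqrt{pB}}+\frac2B\le\frac4{\sqrt{pB}}.\tag{5}$$

The law $P_0=L^{-1}\sum_aQ_a$ has constant mean and is sorted. For a leaf $\kappa$, reached through nodes $v_1,\dots,v_L=\kappa$, define

$$P_\kappa=P_0+\frac\Delta L\sum_{a=1}^L\psi_{v_a}.$$

This is a probability law, and it gives document $\kappa$ the mean $p+(1-p)\Delta$. When $\kappa$ is uniform, document 1 has average mean at most $p+(1-p)\Delta/B$. Thus

$$\mathbb E_\kappa R(\mu(P_\kappa))\ge(1-p)(1-1/B)\Delta.\tag{6}$$

Let $\Phi$ be as in Claim 1, and add the terms of $P_\kappa$ one at a time, starting at the root. At step $a$, condition on $v_1,\dots,v_{a-1}$. Apply the claim with $\psi$ the sum so far, $\xi=\Delta\psi_{v_a}$, $t=1/L$ and $\rho=4\Delta$.

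The remainder is at most $\Gamma/L^2$. The first-order term is linear in $\xi$, so by (5) its average over $v_a$ has magnitude at most $\Gamma/(L\sqrt{pB})$. Summing over the $L$ steps,

$$|\mathbb E_\kappa\Phi(P_\kappa)-\Phi(P_0)|\le\beta.$$

Every linear functional of $P^{\otimes r}$ is a polynomial in $P$ of degree at most $r$. By the separating hyperplane theorem, $\mathbb E_\kappa P_\kappa^{\otimes r}-P_0^{\otimes r}$ therefore lies in the compact set $\beta\operatorname{conv}\{\pm P^{\otimes r}:P\text{ sorted}\}$. Moving the negative terms to the other side gives finitely many sorted laws $P'_i$ and weights $\beta_i\ge0$ such that

$$\mathbb E_\kappa P_\kappa^{\otimes r}+\sum_i\beta_i(P_i')^{\otimes r}\in\mathcal S,\qquad\sum_i\beta_i\le\beta.$$

Normalizing this mixture and using (6) proves the case $k=1$.

In general, replace each leaf by $k$ consecutive documents that share its label, and append irrelevant documents. The ideal DCG equals $\sum_{l\le k}D_l$ whenever it is nonzero. Sorted laws thus remain sorted, and $R$ is unchanged. ∎

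*Proof of Theorem 1(b) and (c).* Let $r=r^*(m,k,\epsilon)$. By Proposition 2, no $r$-disguised distribution has gap greater than $\epsilon$.

Take $p=1/10$, $\Delta=2\epsilon$, $L=\lceil50e^{16r\sqrt\Delta}\rceil$ and $B=L^2$. Then $\beta\le1/10$, and the gap in Proposition 3 would exceed $\epsilon$. Hence $m<kL^{2L}$, which gives

$$\log\log m\le C_k(1+r\sqrt\epsilon)\tag{7}$$

for a constant $C_k$.

It remains to bound $r\sqrt\epsilon$ from below by an absolute constant. This is immediate if $\epsilon>1/27$. Otherwise take $L=1$, $B=2$, $p=1/2$ and $\Delta=27\epsilon$. If $16r\sqrt\Delta\le1$, the gap is at least $\Delta/(4+8e)>\epsilon$, a contradiction. Together with (7), this proves (b).

For (c), take $\Delta=1$, $p=\delta/4$, $L=\lceil C_\delta e^{16r}\rceil$ and $B=L^2$. For large enough $C_\delta$, the gap exceeds $1-\delta$. So $r=r^*(m,k,1-\delta)$ again forces $m<kL^{2L}$. ∎

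## 6 Conclusion

We determined, up to a factor depending only on $k$, how many judgments per query are needed to optimize NDCG@$k$ efficiently under arbitrary order-preserving noise. Under LWE, no efficient method can be noise tolerant for lists of all lengths with a fixed number of judgments. The required growth, however, is only doubly logarithmic.

Our algorithm's cost is exponential in $r$, and we have not evaluated it empirically. The optimal dependence on $k$ remains open. So does the case in which the linear scorer is only assumed to order the top $k$ documents correctly.

## A Appendix

### A.1 Proof of Proposition 2

Let $\nu$ give weights $\nu_1,\dots,\nu_M$ to laws $P_1,\dots,P_M$. Choose $\delta>0$ with $(1-\delta)\,\mathrm{gap}(\nu)>\epsilon$. These objects are fixed, and all asymptotics refer to the LWE dimension $n$.

**Absorbing small errors.** Let $P^\circ$ mark exactly one document as relevant, with strictly decreasing probabilities. The segment from $P^\circ$ to $P_\kappa$ begins with an interval of sorted laws. Lagrange extrapolation from $r+1$ points of that interval gives $P_\kappa^{\otimes r}=X_\kappa-Y_\kappa$ with $X_\kappa,Y_\kappa\in\mathcal S$.

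Normalize $\sum_\kappa(X_\kappa+Y_\kappa)$ to a probability law $W$. Then there is $\delta_0>0$ such that

$$W+\sum_\kappa\epsilon_\kappa P_\kappa^{\otimes r}\in\mathcal S\qquad\text{whenever all }|\epsilon_\kappa|\le\delta_0.\tag{8}$$

**Generating an example.** Fix an integer $S\ge9/(\delta\delta_0)$ and set

$$K=n^{-3},\qquad\eta=n^{-6},\qquad J=\lceil\sqrt n\log n\rceil,\qquad u_i=4^iKJ\quad(1\le i\le SM).$$

We condition the LWE errors on $|e|\le\eta$, which changes each sample by $e^{-\Omega(n^2)}$ in total variation. Working with polynomially many bits of precision is likewise harmless. We generate an example as follows, restarting after any rejection.

1. Draw a class $\kappa$. Class 0 has probability $\delta$, and class $\kappa\ge1$ has probability $(1-\delta)\nu_\kappa$.
2. If $\kappa=0$, draw $\xi$ uniformly from $[-2K,2K]$ and set $u=0$.
3. If $\kappa\ge1$, draw one of the $S$ indices $i\equiv\kappa\pmod M$ uniformly. Draw $(\xi,u)$ uniformly from $[-K,K]\times[u_i,u_i+K]$. Reject if $\big|u+j'\xi-2K|j'|\big|\le10\eta$ for some integer $|j'|\le n$.
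4. Take a fresh sample $(a_0,\mathbf a)$ and add $u/(1+\xi)$ to $a_0$. Represent the result in $[-\frac12,\frac12)^{n+1}$ and multiply it by $1+\xi$ to obtain $z=(z_0,\mathbf z)$. Reject unless $\|z\|_\infty\le\frac12-K$.
5. Draw the $r$ judgments from $W$ if $\kappa=0$, and from $P_\kappa^{\otimes r}$ otherwise.

Step 3 rejects with probability $O(n\eta/K)$. Each input coordinate is marginally uniform, so Step 4 rejects with probability $O(nK)$. Both are $o(1)$.

If the input samples are uniform, the output $z$ is uniform on its box and independent of the judgments.

Now suppose they are LWE samples with secret $\mathbf s$. Then

$$t:=z_0-\langle\mathbf s,\mathbf z\rangle=j+c,\qquad c=(j+e)\xi+u+e,\tag{9}$$

for an integer $|j|\le n$. Since $c=o(1)$, the point $z$ determines both $j$ and $c$. Note that $|c-u-j\xi|\le2\eta$.

Call $z$ *exposed* if $c>2K|j|+5\eta$, and *covered* otherwise. Class 0 always has $c\le2K|j|+2\eta$. By Step 3, all other classes have $\big|c-2K|j|\big|\ge8\eta$.

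**Exposed points determine the class.** An exposed point generated with index $i$ satisfies $|c-u_i|\le K|j|+K+2\eta\le c/2+K$. For large $n$, this gives

$$t\in j+\big[\max\{0.6u_i,\ 2K|j|+8\eta\},\ 2.1u_i\big].\tag{10}$$

Only $O(J)$ of these intervals are nonempty. They are at distance at least $6\eta$ from each other and from every covered value of $t$ in the support.

A point of class $\kappa\ge1$ is exposed whenever $|j|\le J$. With centered representatives, $|j|\le|\langle\mathbf s,\mathbf a\rangle|+1$, and this inner product has variance $n/12$. Such a point is therefore exposed with probability $1-o(1)$.

**Covered points look sorted.** Let $F_\kappa(z)$ be the density of producing $z$ in one attempt with class $\kappa$. Define $F^{(i)}$ in the same way for index $i$, so that $F_\kappa=S^{-1}\sum_{i\equiv\kappa}F^{(i)}$ for $\kappa\ge1$.

The last $n$ coordinates contribute a factor $(1+\xi)^{-n}=1+o(1)$. Up to this factor, each density is that of $(j+e)\xi+u+e$ at $c$, with $j$ held fixed and rejected pairs $(\xi,u)$ removed.

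We claim that for almost every covered $z$ there is $f(z)\ge0$ with

$$|F_\kappa(z)-f(z)|\le\frac9SF_0(z)\qquad(1\le\kappa\le M).\tag{11}$$

This is trivial if every $F^{(i)}(z)$ vanishes. Otherwise $-K|j|<c\le2K|j|-8\eta$, so $j\ne0$. Given $e$, the variable $(j+e)\xi+e$ of class 0 is uniform on an interval that contains $c$. Hence

$$F_0(z)=\frac{1+o(1)}{4K|j|}.$$

For index $i$, condition on $(u,e)$ and solve (9) to get $\xi=(c-u-e)/(j+e)$. This gives

$$F^{(i)}(z)=(2+o(1))\,F_0(z)\,\Pr_{u,e}\big[\,|\xi|\le K\text{ and }(\xi,u)\text{ is not rejected}\,\big].$$

Let $I=[c-K|j|,\ c+K|j|]$. We make three observations.

- The condition $|\xi|\le K$ is equivalent to $u_i\in I$, unless $u_i$ is within $2K$ of an endpoint of $I$. This exception covers at most two indices.
- For $j'\ne j$, the quantity $u+j'\xi$ is affine in $u$, with slope of magnitude $\Omega(1/n)$. All such $j'$ together reject with probability $O(n^2\eta/K)=o(1)$.
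- The value $j'=j$ rejects only if $\big|c-2K|j|\big|\le12\eta$. The endpoints of $I$ are then positive, with ratio less than 4, so $I$ contains at most one $u_i$.

Thus $F^{(i)}=2F_0\,(\mathbf 1[u_i\in I]+o(1))$ for all but three indices, and $0\le F^{(i)}\le(2+o(1))F_0$ for those three. All error terms are uniform in $z$.

The indices with $u_i\in I$ are consecutive. If there are $N$ of them, each class owns $N/M\pm1$. This proves (11) with $f=2F_0N/(SM)$.

Given a covered $z$, the law of the judgments is proportional to

$$(1-\delta)f\,\mathbb E_\nu P^{\otimes r}+\Big[\delta F_0W+(1-\delta)\sum_\kappa\nu_\kappa(F_\kappa-f)P_\kappa^{\otimes r}\Big].$$

The first term lies in $\mathcal S$ because $\nu$ is disguised. The bracket lies in $\mathcal S$ by (8) and (11).

Our examples therefore have the same distribution as those from the following queries. An exposed $z$ has its label law $P_\kappa$, and a covered $z$ has a random *sorted* label law.

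**A linear scorer ranks these queries correctly.** Round $z$ to multiples of $\eta/(n+1)$, which changes $t$ by at most $\eta$. Enlarge each interval in (10) by $3\eta$ on both sides. The rounded $t$ stays at distance at least $2\eta$ from every endpoint.

Following [1, 15], define

$$\Pi(x)=\prod_{l\in\mathbb Z:\ \eta/2\le2^l\le4n}(x+2^l)^{2\lceil\log n\rceil},\qquad\sigma(x)=\frac{\Pi(x)}{\Pi(x)+\Pi(-x)}.$$

For $x\in[\eta,2n]$, every ratio $|x-2^l|/(x+2^l)$ is at most 1, and one is at most $1/3$. Hence $\sigma(x)$ is within $n^{-3}$ of $\mathbf 1[x>0]$ when $\eta\le|x|\le2n$. It has degree $O(\log^2n)$ and a positive denominator.

Let $\pi_\kappa$ be a score vector with entries $1,\dots,m$ that sorts $\mu(P_\kappa)$, and let $\pi_0=(m,\dots,1)$. Consider the scores

$$\pi_0+\sum_{[\alpha,\alpha']}(\pi_\kappa-\pi_0)\big(\sigma(t-\alpha)-\sigma(t-\alpha')\big),$$

where the sum runs over the enlarged intervals and $\kappa$ is the class of the interval. These scores are within $o(1)$ of $\pi_\kappa$ on exposed points and of $\pi_0$ on covered points.

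Clearing the positive denominators preserves the order and gives polynomials in the rounded $z$ of degree $O(J\log^2n)$. Scale the rounded $z$ to integers. Give each document all monomials up to that degree, in its own block of coordinates. The resulting distribution is linearly rankable, with

$$d=\exp(O(\sqrt n\log^4n)),\qquad b=\mathrm{poly}(n).$$

Computing the features does not require $\mathbf s$.

**The distinguisher.** Run the learner for its allotted time, and estimate the NDCG of its ranker on $n$ fresh examples. In both cases the input order has NDCG $V+o(1)$, for the same constant $V$.

For uniform samples, features and judgments are independent. The mean gain vector is nonincreasing up to $o(1)$, because $W$ and $\mathbb E_\nu P^{\otimes r}$ lie in $\mathcal S$. So no ranker exceeds $V+o(1)$.

For LWE samples, the input order has regret at least $(1-\delta)\,\mathrm{gap}(\nu)-o(1)$. With probability at least $2/3-o(1)$, the learner therefore exceeds $V$ by a positive constant.

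This distinguishes the two cases in time $\exp(O(\sqrt n\log^4n))$, contradicting Assumption 1. ∎

### A.2 Proof of Theorem 2(b)

For odd $r\ge3$, we construct a certificate of degree $r$ and slack $O(r^{-2}\log^3r)$. Its size and coefficient sum are $m^{O(r)}$, so Proposition 1 then gives the result. All implicit constants are absolute.

Extend $D_l$ to real $l\ge1$, where it is convex and decreasing. Define

$$b_j=\frac1{jD_j},\qquad q_j=\frac{\mu_j}{2b_j},\qquad E=\sum_{j:\,q_j>4}D_jb_jq_j^r.$$

Since NDCG is at most 1, we have $\sum_jD_j\mu_j\le\sum_lD_l\mu_{(l)}\le1$. In particular, $\sum_{i\le j}\mu_i\le jb_j$. For $l\le j$, the inequality $(1+j)/(1+l)\le j/l$ gives

$$D_l-D_j\le D_lD_j\log(j/l),\qquad D_l/D_j\le1+\log(j/l).\tag{12}$$

Let $j=j(l,t)$ be the position of the $l$-th document whose mean exceeds $t$, when it exists. Then

$$R(\mu)=\int_0^\infty\sum_l(D_l-D_j)\,dt,\qquad\int_0^\infty\sum_lD_l\,dt\le1,$$

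where both sums run over those $l$ for which $j(l,t)$ exists. Set $M=r^{24}$ and divide the pairs $(l,t)$ into three groups.

**Group 1: $j\le Ml$ and $l\le2^M$.** For $2\le j\le\min\{m,M2^M\}$, put $l_j=\max\{1,j/M\}$ and

$$a_j=\frac{D_{l_j}-D_j}{j-l_j}\le\frac{2D_{l_j}D_j\log M}j.$$

By convexity, $D_l-D_j\le a_j(j-l)$. Also, $j-l$ counts the $i<j$ with $\mu_i\le t$. Integrating over $t<\mu_j$ bounds this group by $\sum_ja_j\sum_{i<j}(\mu_j-\mu_i)_+$.

The terms with $i\le j/M$ total at most $\sum_ja_j(j/M)\mu_j\le2\log M/M$. Set $a_{ij}=a_j$ for the remaining terms, and $a_{ij}=0$ for all other pairs. Harmonic sums give

$$\sum_ja_{ij}=O(D_i\log^2r),\qquad\sum_{i,j}a_{ij}b_i\le O(\log^2r)\sum_{j\le M2^M}\frac{D_{l_j}}j=O(\log^3r).\tag{13}$$

The last step uses $D_{l_j}\le2/\log j$ for $j>M^2$.

**Group 2: other pairs with $D_l\le r^{-2}D_jt/b_j$.** These contribute at most $r^{-2}\sum_jD_j\mu_jq_j\le r^{-2}(4+2E)$.

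**Group 3: all remaining pairs.** Write $x=j/l$. By (12),

$$t<\frac{r^2b_l(D_l/D_j)^2}x\le\frac{Cr^2b_l}{\sqrt x}$$

for a constant $C$. Put $v=t/(Cr^2b_l)$, so that $v\le x^{-1/2}$. Then $(D_l-D_j)/D_l\le2D_l\log(1/v)$.

Since the pair is not in Group 1, we have $v\le v_l$, where $v_l=M^{-1/2}$ for $l\le2^M$ and $v_l=1$ otherwise. Apply Cauchy–Schwarz with the measure $D_l\,dt$, whose total mass is at most 1. The square of this group's contribution is at most

$$4Cr^2\sum_l\frac{D_l^2}l\int_0^{v_l}\log^2(1/v)\,dv=O\big(r^2(M^{-1/4}+M^{-1})\big)=O(r^{-4}).$$

Adding the three groups,

$$R(\mu)\le\sum_{i<j}a_{ij}(\mu_j-\mu_i)_++O\big(r^{-2}(1+E)\big).\tag{14}$$

**Passing to polynomials.** Let

$$A_i(z)=\frac{4b_i}{r^2}\Big(T_r\Big(1+\frac z{4b_i}\Big)-1\Big).$$

Because $r$ is odd, $zA_i(z)\ge0$, and $A_i(0)=0$. Consider separately $z\ge0$, $-8b_i\le z<0$ and $z<-8b_i$. By (F3), and because $|T_r|\le1$ on $[-1,1]$,

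$$A_i(\mu_j-\mu_i)\ge(\mu_j-\mu_i)_+-\frac{8b_i}{r^2}-\frac{2b_i}{r^2}\,q_i^r\,\mathbf 1[q_i>4].$$

Equations (13) and (14) now give, for an absolute constant $\Lambda$,

$$R(\mu)\le\sum_{i<j}a_{ij}A_i(\mu_j-\mu_i)+O(r^{-2}\log^3r)+\Lambda E.$$

To cancel the last term, define

$$\lambda_{ij}=a_{ij}A_i(\mu_j-\mu_i)+\Lambda\frac{D_j}j(\mu_j-\mu_i)\,q_j^{r-1}.$$

These polynomials satisfy the first condition of Definition 2. Since $\sum_{i\le j}\mu_i\le jb_j$, the added terms sum to at least

$$\Lambda\sum_jD_jb_j(2q_j-1)q_j^{r-1}.$$

The indices with $q_j>4$ contribute at least $\Lambda E$. Only those with $q_j<1/2$ contribute negatively, and their total is at least $-\Lambda2^{1-r}\sum_jD_j\mu_j\ge-\Lambda2^{1-r}$. The slack is therefore $O(r^{-2}\log^3r)$. ∎
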